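\documentclass{llncs}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[nointegrals]{wasysym}

\newcommand{\pub}{\mbox{\Circle}}
\newcommand{\syn}{\mbox{\LEFTcircle}}
\newcommand{\asy}{\mbox{\CIRCLE}}
\newcommand{\push}{\triangleright}
\newcommand{\pull}{\triangleleft}
\newcommand{\both}{\diamond}
\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\M}{\hat K}
\newcommand{\f}[1]{\mathit{#1}}
\newcommand{\mv}[1]{\langle #1\rangle}
\newcommand{\Tower}{\textsc{Tower}}
\newcommand{\bfe}[1]{\textbf{\emph{#1}}}

\begin{document}

\title{Can Gossips Count?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{What Knowledge Reveals about Past Calls in Epistemic Gossip}
\institute{}
\maketitle

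\begin{abstract}
The basic logic of gossip has finitely many atoms and no operators for
time, actions or common knowledge. We ask how much its formulas can
nevertheless tell about the calls that took place, for each of the 18 call
types of Apt, Grossi and van der Hoek. For ten types, a fixed group of
agents has only finitely many call sequences up to logical equivalence,
and its valid formulas are recognisable in polynomial time. For the other
eight, given enough agents, formulas define exactly the regular languages
of binary words, suitably encoded in calls that convey no new secret, and
validity is \Tower-complete for the fixed group. Four agents suffice for
six of these eight types and fifteen for the remaining two. The division
is not monotone in the informativeness of the call types.
\end{abstract}

\section{Introduction}

A group of agents, each starting with one secret, spreads these secrets by
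telephone calls. The classical question is how many calls this takes
\cite{Tij71}, and for it a call in which nobody hears a new secret is
simply wasted. For the agents' knowledge such a call may matter, since it
can tell a participant something about her partner. One would expect this
effect to wear off. There are only finitely many secrets, they are never
forgotten, and nothing else is ever said. This paper examines whether it
does wear off.

\paragraph{Background}

Epistemic logics of gossip go back to \cite{ADGH14,AGH16}. Apt, Grossi and
van der Hoek \cite{AGH18} distinguished 18 types of calls, according to
their privacy, direction and observance, and ordered them by how well a
single agent can tell two call sequences apart. For one of these types and
formulas without nested modalities, Apt and Wojtczak \cite{AW18} proved
decidability by discarding redundant calls, and validity is then in
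$\mathrm{coNP}^{\mathrm{NP}}$ \cite{AKW17}. The complexity with nested
modalities is part of Problem~2 in \cite{AW19}. Van Ditmarsch, van der
Hoek and Kuijer \cite{DHK20} established decidability and complete proof
systems across the choices of privacy, direction and observance. There is
also evidence that nesting achieves little: in asynchronous push-pull
gossip it never holds that everybody knows that everybody knows that all
agents have all secrets \cite{DG24}. Discarding redundant calls has been
suggested as a route to a finite model for asynchronous push-pull gossip
\cite{DGR23}.

Non-elementary complexity is familiar from logics of knowledge with
perfect recall \cite{HV89,MS99,BMP15}. Those logics have temporal
operators, and a reduction is free to design the underlying system.
Neither resource is available here. Once the agents and the call type are
chosen there is a single model, and its atoms describe only the present.

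\paragraph{Contributions}

We ask which properties of the history of calls a formula can express, and
in particular when two call sequences satisfy the same formulas. The
answer, Theorem~\ref{thm:main}, splits the 18 types in two. For ten
\emph{tame} types every call sequence among $n$ agents is equivalent to
one with fewer than $2n^3$ calls. This is the easy half, and it refines
the idea of discarding redundant calls.

The main contribution concerns the eight \emph{wild} types. With at least
four agents for six of them, and at least fifteen for the other two, calls
that convey no new secret can carry an arbitrary binary word, and formulas
can test precisely the regular properties of this word. Validity is then
not elementary, even though the agents are fixed. We know of no earlier
non-elementary lower bound for this logic.

The split cuts across the classification of \cite{AGH18}. That paper
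exhibits the following chain of ever coarser indistinguishability
relations (the notation is recalled below):
\[
(\pub,\push,\beta)\subset(\syn,\push,\beta)\subset
(\asy,\push,\beta)\subset(\asy,\push,\alpha).
\]
For any fixed group of at least fifteen agents, validity along this chain
is polynomial, \Tower-complete, polynomial, and \Tower-complete again.

\paragraph{Paper outline}

Section~\ref{sec:lang} recalls the logic. Section~\ref{sec:class} states
the theorem and proves the upper bounds. Section~\ref{sec:reg} reduces the
lower bounds to the existence of a device that we call a register, and
Sections~\ref{sec:sync} and~\ref{sec:async} construct registers.
Section~\ref{sec:concl} lists some questions that remain.

\section{Language and Semantics}\label{sec:lang}

We use the framework of \cite{AGH18}. Fix a set $\Ag$ of $n\ge3$ agents.
Initially agent $a$ holds only her secret $A$, agent $b$ only $B$, and so
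on. A \bfe{gossip situation} lists the set of secrets held by each agent.
A \bfe{call} $ab$ has a caller $a$ and a callee $b\ne a$. A \bfe{call
type} consists of three parameters.
\begin{itemize}
\item \emph{Privacy.} The other agents see who calls whom ($\pub$), see
only that a call takes place ($\syn$, the synchronous case), or see
nothing ($\asy$, the asynchronous case).
\item \emph{Direction.} The caller sends all her secrets to the callee
(push, $\push$), the callee sends all hers to the caller (pull, $\pull$),
or both happen (push-pull, $\both$).
\item \emph{Observance.} An agent to whom secrets are sent sees only her
own resulting set ($\alpha$), or sees the set that was sent ($\beta$).
\end{itemize}
A \bfe{call sequence} is any finite sequence of calls of one type. The
\bfe{view} of agent $a$ lists, in order, what she observes. A call
involving her contributes the call itself and, if secrets are sent to her,
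the set she sees. Any other call contributes itself, a blank, or nothing,
for $\pub$, $\syn$ and $\asy$ respectively. We write $\bc\sim_a\bd$, and
call $\bd$ an \bfe{$a$-alternative} of $\bc$, if $a$ has the same view of
both. This unfolds the inductive definition in \cite{AGH18}; views are
used in this way in \cite{AW18}. The view of $a$ determines her own set of
secrets after each of her calls.

Formulas are built from atoms $F_aS$, with $S$ a secret, by Boolean
connectives and operators $K_a$. We have $\bc\models F_aS$ if $a$ holds
$S$ after $\bc$, and $\bc\models K_a\phi$ if all $a$-alternatives of $\bc$
satisfy $\phi$. We write $\M_a$ for $\neg K_a\neg$, and $\f{Exp}_a$ for
the statement that $a$ is an expert, that is, holds all secrets. A formula
is \bfe{valid} if all call sequences satisfy it. Two call sequences are
\bfe{equivalent} if they satisfy the same formulas.

\begin{note}\label{note:dir}
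Exchanging caller and callee in every call is an isomorphism between the
push and the pull model with the same privacy and observance. For
push-pull, exchanging them in \emph{some} calls of $\bc$ gives an
equivalent sequence $\bc'$. This follows by induction on formulas, since
an $a$-alternative of $\bc$ becomes one of $\bc'$ when the corresponding
calls of $a$ are reversed. So we disregard pull calls, and in
Section~\ref{sec:sync} we treat push-pull calls as unordered pairs.
\end{note}

The class \Tower{} consists of the problems solvable in time bounded by a
tower of exponentials whose height is elementary in the input size.
Completeness refers to elementary reductions. We use one external result:
equivalence of star-free expressions over $\{0,1\}$, built from letters,
$\epsilon$ and $\emptyset$ by union, concatenation and complement, is
\Tower-complete \cite{Sto74,Sch16}. By taking symmetric differences, so is
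their emptiness problem.

\section{Classification of the Call Types}\label{sec:class}

Call a type \bfe{wild} if its privacy is $\syn$, or if it is
$(\asy,\push,\alpha)$ or $(\asy,\pull,\alpha)$. Call the other ten types
\bfe{tame}.

\begin{theorem}\label{thm:main}
Fix a call type and a set $\Ag$ of $n\ge3$ agents.
\begin{enumerate}[(i)]
\item The call sequences satisfying a given formula form a regular
language, and validity is in \Tower.
\item Suppose that the type is tame. Then every call sequence is
equivalent to one of length at most $2n^2(n-1)$. Validity is decidable in
polynomial time, and in polynomial space if the list of agents is part of
the input.
\item Suppose that the type is wild, with $n\ge4$ if its privacy is $\syn$
and $n\ge15$ otherwise. Then validity is \Tower-complete. Moreover, there
are call sequences $\bq,\bs_0,\bs_1$ such that the sequences
\[
\bc_w=\bq\,\bs_{w_1}\cdots\bs_{w_k}\qquad(w=w_1\cdots w_k\in\{0,1\}^*)
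\]
all yield the same gossip situation, and the sets
$\{w:\bc_w\models\phi\}$, for $\phi$ a formula, are exactly the regular
languages over $\{0,1\}$.
\end{enumerate}
\end{theorem}

In case (iii) the sequences $\bc_w$ are pairwise inequivalent. So the
number of inequivalent sequences grows exponentially with their length,
and no bounded nesting of modalities exhausts the language. We prove (i)
and (ii) here. Part (iii) is the combination of
Propositions~\ref{prop:reg}, \ref{prop:sync} and~\ref{prop:async}.

\begin{proof}[of (i)]
This is the usual automata argument for perfect recall, cf.\
\cite{MS99,BMP15}. An atom is recognised by an automaton whose states are
the gossip situations. A transducer with the same states computes the map
$V_a$ from call sequences to views of $a$. If $\phi$ defines $L$, then
$\M_a\phi$ defines $V_a^{-1}(V_a(L))$. So each connective or modality
preserves regularity, effectively and at the cost of at most one
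exponential. \qed
\end{proof}

\begin{proof}[of (ii)]
For privacy $\pub$ each $\sim_a$ is the identity. Truth then depends only
on the gossip situation, and at most $n(n-1)$ calls of a sequence change
it. All claims follow.

The remaining types have privacy $\asy$, and have direction $\both$ or
observance $\beta$. Give each occurrence of a call $x$ the \emph{label}
$(x,Q)$, where $Q$ is the common set of the partners after the call in the
push-pull case, and the set sent in the one-way case. Both partners can
read this label from their views. An occurrence is \emph{inner} if an
earlier and a later occurrence have the same label. Inner occurrences
change no set of secrets. So deleting them all from $\bc$ gives a sequence
$\bc^-$ with the same final situation and with unchanged labels and
observations at the remaining calls. We need two facts.

First, $\bc\sim_a\bd$ implies $\bc^-\sim_a\bd^-$, because the view of $a$
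determines which of her calls are inner.

Second, if $\bc^-\sim_a\be$, then there is $\bd\sim_a\bc$ with
$\bd^-=\be^-$. To obtain $\bd$, insert the deleted calls of $a$ into
$\be$, at their original places relative to her other calls. A call that
had label $(x,Q)$ in $\bc$ is inserted between two occurrences with that
label. Sets only grow, so at this point both partners (for push-pull) or
the sender (for one-way calls) hold exactly $Q$, and a receiver holds at
least $Q$. Hence the inserted call has label $(x,Q)$, is inner, changes
nothing, and gives $a$ the observation she had in $\bc$.

By induction on $\phi$, these facts show that $\bc\models\phi$ iff
$\bc^-\models\phi$, for all $\bc$. By the first fact, formulas can
therefore be evaluated within the set of sequences without inner
occurrences. In such a sequence each of the $n(n-1)$ calls has at most $n$
labels, since its sets $Q$ form a chain, and each label occurs at most
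twice. For fixed $\Ag$, validity is thus truth throughout one finite
Kripke model. For variable $\Ag$, recursive evaluation over these short
sequences takes polynomial space. \qed
\end{proof}

\section{Registers}\label{sec:reg}

We identify a bit string $X$ of length $t$ with the subset of
$\{1,\dots,t\}$ on which it is $1$. Its complement is $\overline X$, and
inclusion always compares strings of equal length.

\begin{definition}
Let $\f{Std}$ be a formula. Call the sequences satisfying it
\bfe{standard}, and let each standard sequence be assigned a bit string,
its \bfe{content}. A formula \bfe{defines} $\mathcal K\subseteq\{0,1\}^*$
if the standard sequences satisfying it are those with content in
$\mathcal K$. These data form a \bfe{register} if the following hold.
\begin{description}
\item[(R1)] There are sequences $\bp,\br_0,\br_1$ such that each
$\bp\,\br_{i_1}\cdots\br_{i_t}$ is standard with content $i_1\cdots i_t$.
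Once both $\br_0$ and $\br_1$ have occurred in it, the gossip situation no
longer changes.
\item[(R2)] Substituting a definition of any $\mathcal K$ into two fixed
formulas gives definitions of $\{X:\overline X\in\mathcal K\}$ and of
$\{X:X'\in\mathcal K\text{ for some }X'\subsetneq X\}$.
\item[(R3)] The initial segments $1^*0^*$ and the intervals $0^*1^*0^*$
are definable.
\end{description}
\end{definition}

\begin{proposition}\label{prop:reg}
If a register exists, then the conclusions of Theorem~\ref{thm:main}(iii)
hold.
\end{proposition}

Fix a register for the rest of this section. Definable classes are closed
under Boolean operations. By (R2), if $\mathcal K$ is definable, then so
are `having a subset in $\mathcal K$' and `having a superset in
$\mathcal K$'.

\begin{lemma}\label{lem:count}
For all $k\ge1$ and $1\le r\le\ell$ the following are definable: the sets
of size $k$; the two-element sets whose elements are at distance $k$; the
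singletons $\{i\}$ with $i\equiv r\pmod\ell$; and the strings of length
divisible by $\ell$.
\end{lemma}

\begin{proof}
A set has size at least $k$ iff it has a proper subset of size at least
$k-1$. Two elements are at distance at most $k$ iff they lie in an
interval of size at most $k+1$. Likewise $\{r\}$ is the singleton that
lies in an initial segment of size $r$ and in no smaller one.

For length $t\ge r$, the residue class of $r$ modulo $\ell$ is the only
set that contains $r$, has no two elements at distance below $\ell$, and
whose complement contains no interval of size $\ell$. For $t<r$ there is
no such set. Taking singleton subsets gives the third claim. Finally, the
length of $X$ is not divisible by $\ell$ iff some superset of $X$ includes
a singleton that is a final segment and has non-zero residue. \qed
\end{proof}

Let $\Gamma=\{1,\dots,7\}$, and encode the letter $\gamma$ by the
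\emph{block} $0^{\gamma-1}10^{7-\gamma}$. Call $L\subseteq\Gamma^*$
\bfe{available} if the set of codes of its words is definable.

\begin{lemma}\label{lem:letters}
The available languages are closed under Boolean operations, and under
images and inverse images by idempotent maps $f:\Gamma\to\Gamma$, applied
letter by letter. They include the words containing a given letter, the
words containing a given factor of length two, and the words in which the
letters from a given $\Delta\subseteq\Gamma$ occupy an interval.
\end{lemma}

\begin{proof}
Let $P(\gamma,\delta,k)$ consist of the two-element sets at distance $k$
whose set of residues modulo 7 is $\{\gamma,\delta\}$. It is definable by
Lemma~\ref{lem:count}. If $k\equiv\delta-\gamma$, then the smaller element
has residue $\gamma$, because $\delta-\gamma\equiv\gamma-\delta\pmod7$
only when $\gamma=\delta$. So for $\gamma<\delta$ the class
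$P(\gamma,\delta,\delta-\gamma)$ describes positions $\gamma$ and $\delta$
of one block. For all $\gamma,\delta$ the class
$P(\gamma,\delta,7+\delta-\gamma)$ describes position $\gamma$ of a block
and position $\delta$ of the next. The positions of a whole block form an
interval of size 7 with a subset in $P(1,7,6)$, and conversely.

A string is a code iff its length is divisible by 7, it has no two
elements in one block, and its complement includes no whole block. So
$\Gamma^*$ is available, and the claims on Boolean operations, letters and
factors follow.

Let $[f]L=f^{-1}(f(L))$. A code represents a word of $[f]L$ iff it has a
superset $U$ such that $U$ includes the code of a word of $L$, and no
block of $U$ contains positions $\gamma,\delta$ with
$f(\gamma)\ne f(\delta)$. So $[f]$ preserves availability. For idempotent
$f$ we have
\[
f(L)=[f]L\cap f(\Gamma)^*,\qquad f^{-1}(L)=[f]\bigl(L\cap f(\Gamma)^*\bigr).
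\]

For the last claim we may assume that there are $\gamma\in\Delta$ and
$\delta\notin\Delta$. Take a third letter $\eta$. The language
$\delta^*\gamma^*\eta^*$ is given by forbidden letters and factors of
length two. Mapping $\eta$ to $\delta$ yields $\delta^*\gamma^*\delta^*$.
Now take the inverse image under the map that sends $\Delta$ to $\gamma$
and the other letters to $\delta$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:reg}]
Regard $\Gamma$ as a padding letter $\#$ together with three disjoint
copies $\Sigma_1,\Sigma_2,\Sigma_3$ of $\{0,1\}$, and identify $\Sigma_1$
with $\{0,1\}$. We show that $\widetilde L=\#^*L\,\#^*$ is available, by
induction on a regular expression for $L\subseteq\{0,1\}^*$ in which
complement is allowed. We use Lemma~\ref{lem:letters} throughout.

The language $\#^*\Sigma_1^*\#^*$ is available by the interval test.
Within it, the base cases are given by letter and factor tests: for
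instance, $\#^*0\#^*$ requires the letter $0$ and forbids $1$ and $00$.
Union and complement are immediate.

Let $g$ fix $\#$ and map each $\Sigma_i$ canonically onto $\Sigma_1$. Let
$e_i$ fix $\Sigma_i$ and send all other letters to $\#$. Then
$S_i(L)=e_i^{-1}(g^{-1}(\widetilde L))$ consists of the words whose
$\Sigma_i$-letters occupy an interval and spell a word of $L$. Put
$W=\#^*(\Sigma_1\cup\Sigma_2)^*\#^*$, which is available.

For concatenation, $\widetilde{L_1L_2}$ is the $g$-image of the set of
words in $W\cap S_1(L_1)\cap S_2(L_2)$ with no factor in
$\Sigma_2\Sigma_1$.

For the star, let $i\in\{1,2\}$. Take the words of
$S_3(\{0,1\}^*\setminus L)$ that contain a $\Sigma_3$-letter and have no
$\Sigma_3$-letter adjacent to a $\Sigma_i$-letter. Let $B_i$ be their
image under the map that turns $\Sigma_3$ into $\Sigma_i$. A word of $W$
lies in $B_i$ iff one of its maximal runs of $\Sigma_i$-letters spells a
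word outside $L$. Hence $\widetilde{L^*}=g(W\setminus(B_1\cup B_2))$.

Forbidding $\#$, we obtain a formula $\phi_L$ that defines the codes of
the words of $L$. Each inductive step substitutes earlier formulas into a
fixed formula, so $\phi_L$ is computable in exponential time. By (R1),
$\neg(\f{Std}\wedge\phi_L)$ is valid iff $L$ is empty. Thus validity is
\Tower-hard, and \Tower-complete by Theorem~\ref{thm:main}(i).

For $i\in\Sigma_1$, obtain $\bs_i$ from the block encoding $i$ by
replacing each bit $j$ by $\br_j$. Put $\bq=\bp\,\bs_0$. By (R1) all
$\bc_w$ yield the same situation, and $\bc_w\models\phi_{0L}$ iff
$w\in L$. Conversely, $\{w:\bc_w\models\phi\}$ is always regular, by
Theorem~\ref{thm:main}(i) and closure under quotients and inverse
homomorphisms. \qed
\end{proof}

\section{Synchronous Calls}\label{sec:sync}

\begin{proposition}\label{prop:sync}
For privacy $\syn$ and $n\ge4$ a register exists.
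\end{proposition}

It suffices to treat $\Ag=\{a,b,c,d\}$. Indeed, let $\iota$ say that every
further agent holds only her own secret and that nobody else holds it.
Then $\iota$ holds exactly when no call involves a further agent.
Replacing each $K_v\psi$ by $K_v(\iota\to\psi)$ reproduces the four-agent
semantics on these sequences, and we add $\iota$ as a conjunct to
$\f{Std}$.

The idea is that an agent knows at which times she was on the phone, while
she may imagine somebody else calling at any of the other times. All
arguments below apply to both observance levels.

\subsection{The standard sequences}

For push calls let $\bp$ be empty, and let $\f{Std}$ say that $a$, $b$ and
$d$ hold only their own secrets. For push-pull calls let
$\bp=dc,bc,ac,bc$, and let $\f{Std}$ be the conjunction of
\begin{align}
&\f{Exp}_a\wedge\M_a(\neg F_bA\wedge\neg F_dA),\label{s1}\\
&K_a\bigl((F_dC\wedge\neg F_dA)\to K_dF_cD\bigr),\label{s2}\\
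&\M_b(F_dC\wedge\neg F_dB),\label{s3}\\
&K_bF_aB.\label{s4}
\end{align}

\begin{lemma}\label{lem:std}
The standard sequences are those of the form $\bp\,\mathbf w$ with
$\mathbf w\in\{ac,bc,dc\}^*$.
\end{lemma}

\begin{proof}
For push calls, $\f{Std}$ says that every callee is $c$. Consider
push-pull calls.

Suppose $\bc\models\f{Std}$. In the alternative provided by \eqref{s1},
$a$ talks only to $c$, and after their first call, at position $k$ say,
$c$ talks only to $a$. So $a$ becomes an expert at position $k$, and
$k\ge3$. Consequently any sequence of the same length, with the same calls
of $a$ at the same positions, in which $c$ holds $B$ and $D$ before
position $k$, is an $a$-alternative of $\bc$.

If $k\ge4$, take the $a$-alternative with $bd$ at position 2 and $bc$ at
all other positions not involving $a$. There $d$ holds $C$ but not $A$,
and she considers possible $bc,bd,ab,\dots,ab$, after which $c$ lacks $D$.
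This contradicts \eqref{s2}, so $k=3$.

By \eqref{s3} there is no call $bd$. Also the first call is not $bc$,
since otherwise every holder of $C$ would hold $B$ in every
$b$-alternative. The first two calls bring $B$ and $D$ to $c$, so $\bc$
begins with $dc,bc,ac$, and all its calls involve $c$. Suppose that it has
no call $bc$ at position 4. Replace the third call by $ad$ and every later
call not involving $b$ by $dc$. Agent $c$ is still an expert before each
later call of $b$, so this is a $b$-alternative. In it $a$ lacks $B$,
contradicting \eqref{s4}.

Conversely, let $\bc=\bp\,\mathbf w$. Then $a$ is an expert. For
\eqref{s1}, replace each call after the third that does not involve $a$ by
$bd$. For \eqref{s3}, replace each $dc$ in $\mathbf w$ by $ac$. For
\eqref{s4}, note that $b$ learns $D$ from $c$ at position 2 and $A$ from
$c$ at position 4, so every $b$-alternative begins with $\bp$.

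For \eqref{s2}, take an $a$-alternative in which $d$ holds $C$ but not
$A$. Its first two calls bring $B$ and $D$ to $c$. If one of them is $dc$,
then $K_dF_cD$ holds. Otherwise the first is $bd$, and the same is true in
every $d$-alternative. In each of these, $C$ reaches $d$ along a chain of
calls that avoids $a$, since $d$ lacks $A$. The first call of this chain
is between $c$ and one of $b,d$, both of whom already hold $D$. So again
$K_dF_cD$ holds. \qed
\end{proof}

Describe a standard sequence $\bp\,\mathbf w$ by the triple $(X,Y,Z)$ of
the sets of positions of $ac$, $bc$ and $dc$ in $\mathbf w$. Its content
is $X$. Then (R1) holds with $\br_0=bc$ and $\br_1=ac$.

\subsection{Operations on the content}

During $\mathbf w$ the agents $a,b,d$ see no sets in the push case, and
only the set of all secrets in the push-pull case. So two standard
sequences are related by $\sim_a$, $\sim_b$ or $\sim_d$ iff they have
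equal length and the same $X$, $Y$ or $Z$, respectively. Write $\mv v\phi$
for $\M_v(\f{Std}\wedge\phi)$.

On standard sequences $Z=\emptyset$ is expressed by a formula $N_d$,
namely $\neg F_cD$ for push and $\neg F_dA$ for push-pull. The formula
\[
\mv a\bigl(N_d\wedge\mv b(\neg N_d\wedge\phi)\bigr)
\]
leads first to $(X,\overline X,\emptyset)$ and then to any
$(X',\overline X,X\setminus X')$ with $X'\subsetneq X$. This is the second
operation in (R2). For $\phi=\top$ its negation $N_a$ expresses
$X=\emptyset$. Exchanging $\mv a$ and $\mv b$ gives a formula $N_b$ for
$Y=\emptyset$. Now
\[
\mv a\bigl(N_d\wedge\mv b(N_a\wedge\mv d(N_b\wedge\phi))\bigr)
\]
leads through $(X,\overline X,\emptyset)$ and $(\emptyset,\overline X,X)$
to $(\overline X,\emptyset,X)$. This proves (R2).

Condition (R3) concerns the order of the calls. To detect it we pass
through sequences that are not standard.

\paragraph{Push calls}
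Put
\[
T\phi=\M_a\bigl(\neg F_cD\wedge\neg F_dA\wedge\mv b(N_d\wedge\phi)\bigr).
\]
Start from content $X$. In a sequence witnessing the outer $\M_a$, the
calls of $a$ are $ac$ at the positions in $X$. The calls of $b$ are all
$bc$, as she considers a standard sequence possible. The other calls are
between $c$ and $d$, and the two literals say precisely that they are all
$cd$ and precede every $ac$. The last step turns them into $ac$. So if
$\phi$ defines $\mathcal K$, then $T\phi$ defines the strings that can be
brought into $\mathcal K$ by changing some, possibly none, of their
leading zeros to ones. Applied to $1^*$, which is definable by (R2), this
gives $0^*1^*$. Complementing the bits gives $1^*0^*$, and another
application of $T$ gives $0^*1^*0^*$.

\paragraph{Push-pull calls}
Put
\[
T\phi=\M_a\bigl(\neg F_bA\wedge\neg F_dA\wedge\M_b\mv a\phi\bigr).
\]
We claim that it leads from content $X$ to exactly those contents $X'$
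that arise by changing some, possibly none, of the trailing ones of $X$ to
zeros. Let $\bc\sim_a\bd\sim_b\be\sim_a\bc'$ be the sequences visited. In
$\bd$, agent $c$ holds $A$ from the third call on, so every later call not
involving $a$ is $bd$. Hence, counting positions from the fifth call,
$\be$ has $bd$ at $\overline X$, $ac$ at $X'$, and $dc$ elsewhere. In
particular $X'\subseteq X$. The third call of $\be$ is $ac$, so any of
these calls $dc$ gives $A$ to $d$. No call $bd$ can follow it, because $b$
lacks $A$. So $X\setminus X'$ consists of trailing ones. Conversely, for
such an $X'$ let $\bd$ be $dc,bc,ac,bd$ followed by $ac$ at $X$ and $bd$
at $\overline X$. Obtain $\be$ by putting $dc$ at $X\setminus X'$, which
alters only calls after the last call of $b$. These sequences are as
required.

Applied to $0^*$, the operation $T$ gives $0^*1^*$, and complementing the
bits gives $1^*0^*$. Another application gives $1^*0^*1^*$, and
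complementing the bits gives $0^*1^*0^*$. This completes the proof of
Proposition~\ref{prop:sync}. \qed

\medskip
Since $\br_0$ is a single call, Lemma~\ref{lem:count} shows that even the
repetition of one call never stops mattering.

\begin{corollary}
For privacy $\syn$, $n\ge4$ and each $\ell\ge1$, some formula holds after
$\bp\,(bc)^t$ exactly when $\ell$ divides $t$.
\end{corollary}

For push-pull calls the bound $n\ge4$ is optimal. Among three agents
everybody knows which pair takes part in each call, so by
Note~\ref{note:dir} truth depends only on the gossip situation.

\section{Asynchronous One-Way Calls}\label{sec:async}

\begin{proposition}\label{prop:async}
For the types $(\asy,\push,\alpha)$ and $(\asy,\pull,\alpha)$ and $n\ge15$
a register exists.
\end{proposition}

By Note~\ref{note:dir} we consider push calls. There is now no common
clock. Its place is taken by the following feature of observance $\alpha$.
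An agent who already holds certain secrets cannot see whether they are
sent to her again. She can therefore imagine that her callers acquired
them gradually, so that they act as time stamps on her calls.

\subsection{Reading the order of calls}

A \bfe{network} is a set of calls, regarded as a directed graph on $\Ag$.

\begin{lemma}\label{lem:net}
Let $N$ be an acyclic network.
\begin{enumerate}[(i)]
\item Some formula $\f{Net}_N$ holds exactly when all calls made lie in
$N$.
\item Let $sr\in N$, let agent $e$ be isolated in $N$, and let $Q$ be a
set of secrets with $S\in Q$ and $R,E\notin Q$. Some formula
$\f{Sent}(sr,Q)$ expresses, on sequences within $N$, that a call $sr$ was
made while $s$ held exactly $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
To \emph{prune} a sequence within $N$ at $s$, keep only the calls that
involve $s$ or whose callee is an ancestor of $s$ in $N$. The sets of $s$
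and her ancestors evolve as before, so the result is an $s$-alternative.
By acyclicity, the other holders of $S$ in it are just the agents whom $s$
calls.

(i) Take the conjunction of $\neg K_sF_rS$ over all calls $sr\notin N$. A
call $sr$ makes $K_sF_rS$ true. If all calls lie in $N$, pruning verifies
each conjunct.

(ii) Obtain $N'$ from $N$ by removing all calls to $r$ other than $sr$ and
adding $re$. This network is acyclic. Put
\[
\f{Sent}(sr,Q)=\M_s\bigl(\f{Net}_{N'}\wedge
\text{`$e$ holds exactly $Q\cup\{R,E\}$'}\bigr).
\]
Within $N'$, agent $s$ never holds $R$ or $E$. If $e$ holds $S$, then her
set consists of $R$, $E$ and the set sent in one call $sr$. So the formula
implies that $Q$ was sent in such a call, a fact determined by the view of
$s$. Conversely, prune at $s$ and insert $re$ directly after the call in
question. \qed
\end{proof}

We single out fifteen agents: two \emph{receivers} $a,b$, six
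\emph{messengers} $x_0,x_1,y_0,y_1,z,m$, six \emph{timers}
$u_1,\dots,u_6$, and one more agent $e$. The network $N$ consists of the
calls $u_ju_1$ for $j\ge2$, the calls from $u_1$ to the messengers, and
the calls from timers and messengers to receivers. It is acyclic, and $e$
and any further agents are isolated. We write $\f{Net}$ for $\f{Net}_N$
and put $T_j=\{U_1,\dots,U_j\}$ for $0\le j\le6$.

A sequence is \bfe{quiet} if it lies within $N$ and all its callees are
receivers. This is expressed by a formula $\f{Quiet}$: $\f{Net}$ holds,
and everybody except $a,b$ holds only her own secret.

Let $D$ be a set of calls from messengers to receivers, and let $\bc|D$ be
the subsequence of $\bc$ formed by the calls in $D$. For
$D_0,\dots,D_3\subseteq D$, consider the language of all $w_0w_1w_2w_3$
such that the set of letters of $w_i$ is exactly $D_i$. Call a union of
such languages \bfe{simple}. The following conditions give simple
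languages: having a given scattered subword of length at most four, having
a given factor of length two, having a given first or last letter, and
lying in $\mu^+\nu^+$ or in $\mu^+\nu^+\mu^+$ for given letters $\mu,\nu$.

\begin{lemma}\label{lem:cert}
For every simple $L\subseteq D^*$ there is a formula $\f{Cert}_D(L)$ with
the following properties.
\begin{enumerate}[(i)]
\item If $\bc\models\f{Net}\wedge\f{Cert}_D(L)$, then $\bc|D\in L$.
\item If $\bc$ is quiet and $\bc|D\in L$, then $\f{Cert}_D(L)$ can be made
true by inserting calls $u_ju_1$ and calls from $u_1$ to callers of $D$,
in batches placed directly before calls of $D$ or at the end.
\end{enumerate}
\end{lemma}

\begin{proof}
Unions correspond to disjunctions, so fix $D_0,\dots,D_3$. Say that a call
by a messenger $h$ has \emph{stamp} $j$ if she holds exactly
$\{H\}\cup T_j$ when making it. Using Lemma~\ref{lem:net}(ii), let
$\f{Cert}_D(L)$ state that
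\begin{itemize}
\item $u_1$ sends each of $T_1,\dots,T_6$ to each caller of $D$;
\item no call of $D$ occurs with an odd stamp, and for $0\le i\le3$ the
calls of $D$ occurring with stamp $2i$ are exactly those in $D_i$.
\end{itemize}

(i) By the first condition, the successive sets of $u_1$ are
$T_1,\dots,T_6$. So every occurrence of a call of $D$ has a stamp. One
with stamp $j\le4$ precedes the call that brings $T_{j+1}$ to its caller.
That call precedes the moment at which $u_1$ learns $U_{j+2}$, which
precedes all calls with stamp at least $j+2$. So the stamps $0,2,4,6$ cut
$\bc|D$ into the required factors.

(ii) Let $\bc|D=w_0w_1w_2w_3$. For $i=1,2,3$, place a batch before the
first call of $w_i\cdots w_3$, or at the end if this word is empty. The
batch consists, first for $j=2i-1$ and then for $j=2i$, of the call
$u_ju_1$ (omitted if $j=1$) followed by calls from $u_1$ to all callers of
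$D$. \qed
\end{proof}

For a receiver $v$, let $D_v$ be the set of calls from messengers to $v$.
We call $\bc|D_v$ the \bfe{word} of $v$ and write it as a sequence of
messengers. We say that $v$ is \bfe{primed} if she has a quiet alternative
in which she holds all of $T_6$ before each call of $D_v$.

\begin{lemma}\label{lem:test}
Being primed is expressed by a formula $\f{Primed}_v$. For each Boolean
combination $L$ of simple languages over $D_v$ there is a formula
$\f{Test}_v(L)$ that, whenever $v$ is primed, holds iff her word is in
$L$.
\end{lemma}

\begin{proof}
We use the following observation. Calls $u_ju_1$ and calls from $u_1$ to
messengers spread only secrets from $T_6$. So inserting them into a quiet
sequence, at the end or at points where $v$ already holds $T_6$, does not
change her view. This is where observance $\alpha$ is needed.

Let $\f{Primed}_v$ be
\[
\M_v\f{Quiet}\ \wedge\ \M_v\Bigl(\f{Net}\wedge
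\bigwedge_{hv\in D_v}\ \bigwedge_{Q\subsetneq T_6}
\neg\f{Sent}(hv,\{H\}\cup Q)\Bigr).
\]
The second conjunct implies that $v$ holds $T_6$ after each call of $D_v$.
In a quiet alternative such a call carries no secret of $T_6$, so she held
$T_6$ before it. Conversely, let $v$ be primed and take the corresponding
quiet alternative. Just before its first call of $D_v$, if there is one,
let $u_1$ collect $T_6$ and send it to all messengers. By the observation
this verifies the second conjunct.

For simple $L$ put $\f{Test}_v(L)=\M_v(\f{Net}\wedge\f{Cert}_{D_v}(L))$.
One direction is Lemma~\ref{lem:cert}(i). For the other, apply
Lemma~\ref{lem:cert}(ii) to the same quiet alternative and use the
observation. Boolean combinations are taken outside these formulas. \qed
\end{proof}

Next we read the order of the calls of a messenger. She imagines that $m$
marks a stretch of time by calling both receivers, whose tests then show
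what happened in it.

\begin{lemma}\label{lem:after}
Let $h\ne m$ be a messenger and let $\{v,v'\}=\{a,b\}$. Some formula
$\f{Lead}(h,v,v')$ expresses, on quiet sequences, that among the calls of
$h$ every $hv'$ is immediately preceded by $hv$.
\end{lemma}

\begin{proof}
Let $D=\{mv,mv'\}$, and let $[w]$ be the set of words with scattered
subword $w$. Put
\begin{align*}
\theta_1&=\f{Cert}_D\bigl((mv)^+(mv')^+(mv)^+\bigr)\wedge
 \f{Test}_{v'}([mhhm])\wedge\neg\f{Test}_v([mhm]),\\
\theta_2&=\f{Cert}_D\bigl((mv')^+(mv)^+\bigr)\wedge
 \f{Test}_{v'}([hm])\wedge\neg\f{Test}_v([hm]).
\end{align*}
We show that the property \emph{fails} iff
\[
\M_h\bigl(\f{Net}\wedge\f{Primed}_a\wedge\f{Primed}_b\wedge
(\theta_1\vee\theta_2)\bigr)
\]
holds. Consider a witness for this formula. Under $\theta_1$, between the
first and the last $mv$ there are two calls $hv'$ and no call $hv$. Under
$\theta_2$, before the last $mv$ there is a call $hv'$ and no call $hv$.
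In both cases the property fails, and it depends only on the view of $h$.

Conversely, suppose that it fails. Then $h$ makes two consecutive calls
$hv'$, or her first call is $hv'$. Take the twelve calls from timers to
receivers, followed by the calls of $h$. In the first case insert $mv,mv'$
directly before the two calls and $mv',mv$ directly after them. In the
second case insert $mv',mv$ directly after her first call. Now apply
Lemma~\ref{lem:cert}(ii). The inserted calls do not involve $h$, so we
have an $h$-alternative. Both receivers are primed, by the observation in
the previous proof. So $\theta_1$ or $\theta_2$ holds, respectively. \qed
\end{proof}

\subsection{The register}

Call a word \emph{well-formed} if it lies in
$\bigl((x_0+x_1)(y_0+y_1)z\bigr)^*$. The subscripts of its $x$-letters and
of its $y$-letters form two bit strings, its \emph{$x$-track} and
\emph{$y$-track}. Well-formedness amounts to forbidding certain letters,
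first letters, last letters and factors of length two. So by
Lemma~\ref{lem:test} there is a formula $\f{Std}$ saying that the sequence
is quiet and that both receivers are primed and have well-formed words.
The content is the $x$-track of $a$.

For (R1), let $\bp=u_1a,\dots,u_6a$ and $\br_i=x_ia,y_ia,za$. For (R3),
test the word of $a$ for the absence of the scattered subword $x_0x_1$, or
$x_1x_0x_1$, respectively. It remains to prove (R2), which we do by
handing the content to $b$ and back. Put
\[
\f{Copy}_x=\f{Lead}(x_0,a,b)\wedge\f{Lead}(x_1,a,b)\wedge\f{Lead}(z,b,a),
\]
and define $\f{Copy}_y$ likewise.

\begin{lemma}\label{lem:copy}
Let $\bc$ be standard. The following hold, also with $y$ in place of $x$.
\begin{enumerate}[(i)]
\item If $\bc\models\f{Copy}_x$, then $a$ and $b$ have the same $x$-track.
\item Let $v$ be a receiver and $w$ a well-formed word with the same
$x$-track as hers. Then $\bc$ has a standard $v$-alternative that
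satisfies $\f{Copy}_x$ and in which the other receiver has the word $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In every prefix, each of $x_0,x_1$ has called $a$ at least as often as
$b$, and $z$ has called $b$ at least as often as $a$. So the two words
have equal length. The $i$th $x$-call to $b$ precedes the $i$th call $zb$,
hence the $i$th call $za$, and hence any $(i+1)$st $x$-call to $a$. So
directly after the $i$th $x$-call to $b$, agent $a$ has had at most $i$
such calls, and both inequalities for $x_0,x_1$ are equalities. The first
$i$ bits of the two tracks therefore contain equally many ones. This holds
for all $i$, so the tracks coincide.

(ii) Start with the six calls from the timers to the other receiver. Then
interleave all calls of $v$ in $\bc$ with the calls spelling $w$, so that
the $i$th triple of messenger calls to $b$ falls between the $i$th
$y$-call and the $i$th $z$-call to $a$. In a quiet sequence the view of a
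receiver depends only on the list of her calls. So the result is a
standard $v$-alternative, and it satisfies both $\f{Copy}_x$ and
$\f{Copy}_y$. \qed
\end{proof}

Let $\f{Same}$ say that the word of $a$ has no factor $x_0y_1$ or
$x_1y_0$, so that her two tracks agree. Let $\chi$ be a test on the word
of $b$. Again write $\mv v\phi$ for $\M_v(\f{Std}\wedge\phi)$. By
Lemma~\ref{lem:copy} the formula
\[
\mv a\bigl(\f{Copy}_x\wedge\chi\wedge
\mv b(\f{Copy}_y\wedge\f{Same}\wedge\phi)\bigr)
\]
leads from content $X$ to exactly those contents $X'$ for which the word
with $x$-track $X$ and $y$-track $X'$ passes $\chi$. If $\chi$ forbids the
factors $x_0y_0$ and $x_1y_1$, this means $X'=\overline X$. If $\chi$
forbids $x_0y_1$ and requires $x_1y_0$, it means $X'\subsetneq X$. This
establishes (R2), and completes the proofs of
Proposition~\ref{prop:async} and Theorem~\ref{thm:main}. \qed

\section{Conclusions}\label{sec:concl}

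Whether calls that convey no secret eventually stop mattering depends on
the call type. For ten types a fixed group has finitely many states of
knowledge. For the other eight, with four or fifteen agents depending on
the type, its knowledge can test any regular property of a word encoded in
such calls, and no decision procedure for validity is elementary. Among
the asynchronous types, the dividing line is whether both partners can
recognise a call as a repetition.

Three questions remain. The first concerns small groups. We have not
settled synchronous one-way calls among three agents, and fifteen is
unlikely to be the threshold for the two wild asynchronous types. The
second concerns formulas of a fixed modal depth: our formulas are deeply
nested, and we do not know at which depth counting first becomes possible.
The third concerns common knowledge. It is not covered by the automata
argument of Section~\ref{sec:class}, and we do not know whether, for the
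wild types, it can express a non-regular property of call sequences.

\end{document}
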